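\documentclass[11pt]{article}
\usepackage[margin=0.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Interp}{\vspace{3pt}\noindent\textit{Interpretation.}\ }

\title{\bf Why the First Match Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In best-of-$K$ training, a model makes $K$ attempts at an example and is
charged for the best one. Bennett proved that the expected charge is an
integral of $K$th powers of miss probabilities, and that for $K>1$ a
balanced generator with more freedom matches a uniform target more often.
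The first claim is a standard calculation. The second carries the work,
and his proof uses a boundary case, a continuous extension, a logarithm
and two derivatives. Here I replace these with one question. Which attempt
matches first? The answer gives the hit formula, its strict increase with
freedom and the value of a further attempt together. It needs no calculus,
convexity or count of distinct outputs, and it extends to arbitrary target
laws. The underlying factorisation also gives the optimal generator for
nonuniform targets, with an explicit rate of convergence to uniform mass.
\end{abstract}

\section{Introduction}

Explorative Modeling trains a generator on the best of $K$ sampled
candidates \cite{gladstone}. Bennett argues that this rewards
\emph{freedom}, the number of further commitments a policy leaves open
\cite{bennett}. His paper labels no single statement as its main theorem,
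so I take the main result to be the two claims proved there and announced
in its abstract. One is the coverage identity, his Theorem~1. The other is
that match probability rises with freedom, his Theorem~5, which I treat
together with its companion on marginal gains, his Theorem~6.

Let a generator be uniform on $a$ out of $m$ equally likely targets. Its
chance of a match within $K$ attempts is
\[
H_K^*(a)=\frac am\left[1-\left(1-\frac1a\right)^K\right].
\]
The first factor rises with $a$ and the second falls. Bennett uses calculus
to decide which prevails.

The competition disappears if successes are sorted by the time of the
first match. Every attempt matches with probability $1/m$, whatever $a$ is.
Only the chance that the match is redundant depends on $a$. The equation
behind this paper is
\[
\Pr(\text{the first match is attempt }j+1)
=\frac1m\left(1-\frac1a\right)^j .
\]
This is constant in $a$ for $j=0$ and strictly increasing for every later
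attempt.

The paper proceeds in four steps, none of which assumes a result from
\cite{bennett}.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item I prove the coverage identity without its integrability hypothesis.
This is the standard argument in compressed form.
\item I prove the freedom ordering and the marginal-gain theorem from the
first match. This is the main simplification.
\item I extend both comparisons to arbitrary target laws and to generators
that may emit invalid outputs.
\item As a supplement, I derive the nonuniform optimum and its limit, his
Theorem~7 and Corollary~3, without the Karush--Kuhn--Tucker theorem or an
analysis of active sets.
\end{enumerate}

\section{Freedom, as far as it is needed}

The definitions throughout are those of \cite{bennett}. I state freedom
directly in the finite language used there.

\begin{definition}[Policies and freedom]
Fix finite sets of contexts and outputs. A policy is a set of excluded
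context--output pairs that leaves a nonempty set $F(c)$ of permitted
outputs at each context $c$. Its freedom is the number of policies that
contain it. A generator permits the outputs to which it gives positive mass.
\end{definition}

\Interp Adding exclusions means choosing a nonempty subset of each $F(c)$.
Freedom is therefore $\prod_c(2^{|F(c)|}-1)$. A context with $a$ permitted
outputs contributes the \emph{local freedom factor} $2^a-1$, so ranking by
local freedom is ranking by $a$.

\section{\texorpdfstring{Best-of-$K$ risk}{Best-of-K risk}}

\begin{definition}[Candidates and risk]
Let contexts and outputs lie in arbitrary measurable spaces, and let
$(c,Y)$ be a random context and target. Given $(c,Y)$, the candidates
$\widehat Y_1,\widehat Y_2,\ldots$ are independent with common law
$\widetilde Q_{c,Y}$, where $\widetilde Q$ is a Markov kernel. For a jointly
measurable loss $J$ with values in $[0,\infty)$, put
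\[
R_K:=\E\Big[\min_{1\le i\le K}J(\widehat Y_i,Y)\Big],
\qquad
\widetilde q(c,y,t):=\widetilde Q_{c,y}\{\widehat y\mid J(\widehat y,y)\le t\}.
\]
\end{definition}

\begin{theorem}[Coverage identity]\label{thm:coverage}
For every $K\ge1$, with both sides in $[0,\infty]$,
\[
\boxed{R_K=\int_0^\infty
\E_{c,Y}\Big[\big(1-\widetilde q(c,Y,t)\big)^K\Big]\dd t}.
\]
\end{theorem}

\begin{proof}
A minimum of nonnegative numbers is the length of the set of $t\ge0$ below
all of them, so
\[
\min_{1\le i\le K}J(\widehat Y_i,Y)
=\int_0^\infty\prod_{i=1}^K\one[J(\widehat Y_i,Y)>t]\dd t .
\]
Take expectations under the integral by Tonelli's theorem. Given $(c,Y)$,
the $K$ factors are independent and each has mean $1-\widetilde q(c,Y,t)$.
\end{proof}

\Interp The loss is the total length of the tolerances at which no
candidate has yet been accepted. Tonelli's theorem permits the exchange for
any nonnegative jointly measurable integrand over $\sigma$-finite measures.
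Bennett's assumption $R_1<\infty$ is therefore unnecessary.

\section{When the first match ranks freedom}

\begin{definition}[Matches]
Fix one context and a finite output set. The target has law $p$, and the
outputs in its support are \emph{valid}. The candidates have law $q$ and are
independent of each other and of the target. A candidate \emph{matches} when
it equals the target. Write $H_K$ for the probability of a match among the
first $K$ candidates, with $H_0=0$. The generator is \emph{sound} if it
emits only valid outputs, and \emph{balanced} if $q$ is uniform on its
support.
\end{definition}

\Interp This is Bennett's deployment-consistent setting with loss
$J(\widehat y,y)=\one[\widehat y\ne y]$, so $R_K=1-H_K$. Below, $0^0=1$.

\begin{theorem}[Balanced support and complementarity]\label{thm:main}
Let $q$ be uniform on a set $A$ of $a\ge1$ outputs. For every target law
and every $j\ge0$,
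\begin{equation}\label{eq:first}
\boxed{H_{j+1}-H_j=H_1\left(1-\frac1a\right)^j}.
\end{equation}
If the target is uniform on $m$ outputs and the generator is sound, write
$H_K^*(a)$ for $H_K$. Then the following hold on $1\le a\le m$.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item For $K\ge1$, the gain $H_{K+1}^*(a)-H_K^*(a)=\frac1m(1-\frac1a)^K$
increases strictly with $a$.
\item The hit probability
\[
H_K^*(a)=\frac1m\sum_{j=0}^{K-1}\left(1-\frac1a\right)^j
=\frac am\left[1-\left(1-\frac1a\right)^K\right]
\]
equals $1/m$ for $K=1$. For $K\ge2$ it increases strictly with $a$, and so
with local freedom.
\end{enumerate}
\end{theorem}

\begin{proof}
The difference $H_{j+1}-H_j$ is the probability of $j$ misses followed by a
match. A match requires a target in $A$, and given any such target each
candidate independently matches with probability $1/a$. Hence
\[
H_{j+1}-H_j=p(A)\left(1-\frac1a\right)^j\frac1a,
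\]
which is \eqref{eq:first} with $H_1=p(A)/a$. For a sound generator and a
uniform target, $H_1=1/m$. So the first increment is constant in $a$, and
every later increment increases strictly because $1-1/a$ does. This is
item~1, and adding the first $K$ increments gives item~2.
\end{proof}

\Interp A freer generator makes the same expected number of matches, namely
$K/m$. Fewer of them repeat an earlier match, so more targets are hit.
Bennett proves the ordering first and then obtains the gain by subtraction.
When the gain comes first, the ordering needs no argument of its own.

\medskip
Theorems~\ref{thm:coverage} and~\ref{thm:main} complete the proof of the
main result. What follows is supplementary.

\begin{corollary}[Arbitrary targets]\label{cor:any}
Fix any target law and two balanced generators, sound or not, with support
sizes $a<b$. Suppose their one-candidate hit probabilities satisfy
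$h_a\le h_b$ and $h_b>0$. Then the freer generator has the strictly larger
gain $H_{K+1}-H_K$ for every $K\ge1$, and the strictly larger $H_K$ for
every $K\ge2$.
\end{corollary}

\begin{proof}
We have $h_a(1-1/a)^j\le h_b(1-1/b)^j$, strictly for $j\ge1$. Apply
\eqref{eq:first} and sum.
\end{proof}

\Interp Uniform targets and soundness serve only to hold one-candidate
accuracy fixed.

\begin{example}[Accuracy cannot be ignored]
Take $p=(0.9,0.1)$ and $K=2$. Always emitting the first output gives
$H_2=0.9$. The freer generator $(1/2,1/2)$ gives $H_2=0.75$.
\end{example}

\begin{remark}[Future compatibility]
Bennett's summary, his Corollary~4, joins the two items of
Theorem~\ref{thm:main} to a count, which I recall unchanged. Draw a uniform
nonempty set of demanded outputs independently at each unseen context. The
number of draws that a policy permits is
$\prod_{c\text{ unseen}}(2^{|F(c)|}-1)$. Among policies that agree on the
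observed contexts, this is a fixed multiple of freedom. So is the
probability of permitting every demand.
\end{remark}

\section{Nonuniform targets}

Summing over the first match is the factorisation of $1-x^K$ by $1-x$.
Factoring $z^K-x^K$ instead compares two arbitrary generators. Let the
valid outputs have probabilities $p_1,\ldots,p_m>0$ with $m\ge2$.
Conditioning on the target gives
\[
R_K(q)=\sum_{j=1}^m p_j(1-q_j)^K .
\]
I require only $q_j\ge0$ and $\sum_jq_j\le1$, which allows mass on invalid
outputs.

\begin{theorem}[Optimal mass]\label{thm:opt}
For $K=1$, the minimisers are the laws concentrated on the most probable
targets. For $K\ge2$, the only minimiser is
\[
\boxed{q_j^*=1-\min\Big\{1,(\tau/p_j)^{1/(K-1)}\Big\}},
\]
where $\tau>0$ is the unique value for which $\sum_jq_j^*=1$.
\end{theorem}

\begin{proof}
The first claim follows from $R_1(q)=1-\sum_jp_jq_j$. Let $K\ge2$. As $\tau$
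runs from $0$ to $p_{\max}$, the sum $\sum_jq_j^*$ falls continuously and
strictly from $m$ to $0$, where it stays. So $\tau$ exists and is unique.

Put $x_j=1-q_j^*$ and $z_j=1-q_j$. Then $p_jx_j^{K-1}\le\tau$, with equality
if $x_j<1$. Factor
\[
p_j(z_j^K-x_j^K)=(z_j-x_j)S_j,
\qquad
S_j:=p_j\sum_{i=0}^{K-1}z_j^ix_j^{K-1-i}.
\]
If $z_j>x_j$, then $x_j<1$ and $S_j>Kp_jx_j^{K-1}=K\tau$. If $z_j<x_j$, then
$S_j<Kp_jx_j^{K-1}\le K\tau$. Either way
$(z_j-x_j)S_j>K\tau(z_j-x_j)$. For $q\ne q^*$ it follows that
\[
R_K(q)-R_K(q^*)>K\tau\sum_j(z_j-x_j)=K\tau\Big(1-\sum_jq_j\Big)\ge0 .
\qedhere
\]
\end{proof}

\Interp At $q^*$, removing mass costs more than $K\tau$ per unit and adding
mass saves less. The price $K\tau$ is Bennett's multiplier $\lambda$. Equal
$p_j$ give equal $q_j^*$, which recovers the uniform optimum of his
Theorem~4.

\begin{corollary}[Full support, with a rate]\label{cor:rate}
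Let $L:=\log(p_{\max}/p_{\min})$. For $K\ge2$ and every $i$,
\[
\boxed{\left|q_i^*-\frac1m\right|\le\frac{L}{K-1}}.
\]
Thus $q_i^*\to1/m$, and every valid output has positive mass once $K>1+mL$.
\end{corollary}

\begin{proof}
Put $\theta=e^{-L/(K-1)}\le1$. The formula
$x_j=\min\{1,(\tau/p_j)^{1/(K-1)}\}$ gives $x_i\ge\theta x_j$ for all $i,j$.
Hence $q_i^*-q_j^*=x_j-x_i\le1-\theta\le L/(K-1)$, and likewise with $i$ and
$j$ exchanged. Average over $j$.
\end{proof}

\Interp Comparing two coordinates cancels the unknown threshold. There is
no need to solve for it or to track which outputs receive mass.

\section{Related work}

The setting and the statements reproved here are Bennett's \cite{bennett},
building on Gladstone, Ji, and Du \cite{gladstone}. The coverage identity is
the usual expression for the distortion of a random codebook. Nuzman, Chae,
Mestav, and Mitra derive it in that setting within the proof of their
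Proposition~2 \cite{nuzman}.

The closest antecedent of Theorem~\ref{thm:main} is the birthday problem.
Bennett's Corollary~2 identifies $mH_K^*(a)$ with the expected number of
distinct values in $K$ uniform draws from $a$ cells. It is classical that
this expectation is a geometric sum, found by a recurrence or by asking
whether each draw is new \cite{schneider,cook}. My calculation is the
analogue of that question for matches. It omits the conversion to distinct
values, which is the step that needs a uniform target. The same series
results from expanding Bennett's closed form or summing his Theorem~6,
although his paper does neither.

The ordering also follows from convexity. Wong and Yue proved a majorisation
theorem for the number of distinct outcomes \cite{wong}, which Malinovsky
reviews \cite{malinovsky}. Jensen's inequality with its equality case is
enough for balanced generators. Table~\ref{tab:routes} compares these routes.

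\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.3cm}p{8.3cm}p{3.4cm}}
\toprule
Route & Steps to the strict ordering & Marginal gain\\
\midrule
Bennett & Closed form, boundary case, real extension, derivative,
logarithm, another derivative & Separate calculation\\
Convexity & Risk formula, strict convexity, Jensen or majorisation &
Separate calculation\\
Occupancy & Conversion to distinct values, chance of a new value, sum &
Included\\
First match & Chance of a first match, sum & Included\\
\bottomrule
\end{tabular}
\caption{Four routes to the freedom ordering.}\label{tab:routes}
\end{table}

The time of the first match is a familiar variable in memoryless guessing
\cite{kumar}. Threshold allocations like Theorem~\ref{thm:opt} go back at
least to Koopman's theory of search \cite{koopman}. Certifying one by a
common price is the Lagrangian sufficiency argument, as in Everett
\cite{everett}. I have only checked that certificate by factoring.

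\section{Limitations}

I claim no new idea for Theorem~\ref{thm:coverage}. Its known proof uses
only the tail formula for an expectation and the product rule for
independent trials. The identity contains both as special cases, through
$K=1$ and through zero--one losses, so I see nothing substantial to remove.

The simplification lies in Theorem~\ref{thm:main} and, outside the main
result, in Corollary~\ref{cor:rate}. Against Bennett's proof of the ordering
it removes the whole analytic argument. Against a proof assembled from
classical occupancy facts the saving is smaller, namely one reduction and
the uniformity that reduction needs. Equation~\eqref{eq:first} still
requires balanced mass and independent candidates. I do not revisit his
essential-infimum limit or his experiments.

\section{Conclusion}

Best-of-$K$ loss measures the tolerances at which the first acceptable
candidate comes too late. For a balanced generator, the first match arrives
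at attempt $j+1$ with probability $H_1(1-1/a)^j$. At fixed positive
one-candidate accuracy, freedom leaves the first of these terms alone and
raises all the others. That is why it affects the loss from $K=2$ onward.

\end{document}
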